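# How Large Is the Boundary in the Subdifferential Condition for Calmness?

Claude

*Autonomous unpublished manuscript*

Under regularity assumptions, Henrion and Outrata located the obstruction to calmness on the boundary of a subdifferential or normal cone. We ask whether the obstruction remains as small as a hypersurface when regularity is dropped. We prove that it does for finite-dimensional systems described by differences of regular semismooth functions, with a local error bound required of the description of each set involved. Among the linear perturbations preserving a given solution, those for which calmness fails there lie in a closed set of codimension at least one. In any ball of perturbations, the calmness modulus exceeds $t$ on a set of volume $O(1/t)$. If the functions are differences of convex functions, the perturbed system is calm at all its solutions, outside a set of perturbations of codimension at least $1/2$. Both exponents are sharp, and neither regularity nor semismoothness alone suffices. For differences of regular semismooth functions, we also identify the boundary of the Mordukhovich subdifferential with the set of limits of subgradients at other points.

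*Key Words:* calmness; error bound; d.c. functions; semismoothness; boundary of subdifferentials; generic constraint qualification; cap covering.

## 1. INTRODUCTION

A multifunction $M:\mathbb R^m\rightrightarrows\mathbb R^p$ is called calm at $(0,\bar x)\in\operatorname{Gph}M$ if, for some $\kappa>0$,

$$d(x,M(0))\le\kappa\|y\|\qquad\text{for all }(y,x)\in\operatorname{Gph}M\text{ near }(0,\bar x).$$

The infimum of such $\kappa$ is the modulus $\operatorname{clm}M(0,\bar x)$. The standard instance is the constraint mapping

$$M(y)=\{x\in\Omega\mid g(x)+y\in\Lambda\},\tag{1}$$

with $g$ locally Lipschitz and $\Omega,\Lambda$ closed. Henrion and Outrata [13] proved that (1) is calm if $\Omega$ is regular and semismooth at $\bar x$ and

$$D^*g(\bar x)(\eta)\cap(-\operatorname{bd}N_\Omega(\bar x))=\emptyset\qquad\text{for all }\eta\in N_\Lambda(g(\bar x))\setminus\{0\}.\tag{2}$$

For one regular inequality $g(x)\le0$, they obtained the condition $0\notin\operatorname{bd}\partial g(\bar x)$. Boundary conditions were developed further in [11, 12, 17].

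The boundary has a consequence for perturbations. Replace $g$ by $g+\langle a,\cdot-\bar x\rangle$, which keeps $\bar x$ feasible. The Aubin property may fail for an open set of vectors $a$, as it does for $g=\|\cdot\|$ at the origin. For regular $g$, however, calmness can fail only if $-a$ lies on the boundary of a convex set. So a regular inequality is almost always calm, even at a point chosen for its singularity.

This argument depends on the convexity of $\partial g(\bar x)$, since the boundary of a nonconvex compact set can have positive measure. It also gives no indication of what happens when $a$ is a matrix. Our question is therefore the following. *What replaces $\operatorname{bd}\partial g(\bar x)$ for a nonregular system, and is it still as small as a hypersurface?*

For $A\in\mathbb R^{m\times p}$, put

$$M_A(y):=\{x\mid x\in M(y+A(x-\bar x))\}.\tag{3}$$

In (1), this replaces $g$ by $g+A(\cdot-\bar x)$. To describe the answer in a simple case, let $g$ be d.c., meaning that its components are locally differences of convex functions. Let $\Omega$ and $\Lambda$ be finite unions of closed convex sets. We show that there is a closed set $\Sigma$ of matrices with

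$$\operatorname{clm}M_A(0,\bar x)\le\frac1{d(A,\Sigma)},\qquad \operatorname{vol}\{A\mid\|A\|\le R,\ d(A,\Sigma)<\varepsilon\}\le C_R\,\varepsilon .$$

For one active inequality with $\Omega=\mathbb R^p$, the set $\Sigma$ is exactly $-\operatorname{bd}\partial g(\bar x)$. Moreover, outside a set of matrices of Hausdorff dimension at most $mp-\frac12$, the mapping $M_A$ has the Aubin property at every solution other than $\bar x$. No constraint qualification linking $g$, $\Omega$ and $\Lambda$ is assumed.

The condition $A\notin\Sigma$ is Gfrerer's directional condition for calmness [9]. By a theorem of Dontchev, Gfrerer, Kruger and Outrata [5, Theorem 3.2], $d(A,\Sigma)$ is the radius of metric subregularity of $M_A^{-1}$ under $C^1$ perturbations. Those results concern a given matrix, whereas ours bound the size of $\Sigma$. Passing from a tube volume to the distribution of a condition number follows Demmel [4].

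The usual genericity theorems for constraint qualifications [1, 14, 20] perturb the right-hand side, and so move the solution set away from degenerate points. They rest on versions of Sard's theorem, which fails already for $C^2$, and hence d.c., functions of three variables [21].

Our tool is the cap covering method of Ewald, Larman and Rogers [7]. Pavlica and Zajíček [18] connected it with d.c. functions. Fu, Pokorný and Rataj [8] used it to bound the Minkowski content of their subdifferential graphs, and deduced that two WDC sets are in general position after almost every motion of a Euclidean space or a sphere. Zhang [22] bases a transversality theory for d.c. maps on the same bound. We apply the method to the directional derivatives at $\bar x$. Away from $\bar x$, we also need second-order control of function values on each piece of the covering.

## 2. BASIC CONCEPTS AND NOTATION

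We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\mathbb B$ for the closed unit ball, and $\operatorname{vol}$ for Lebesgue outer measure. The open $\rho$-neighborhood of a set $X$ is $X^\rho$. The distance and indicator functions of $S$ are $d_S$ and $\delta_S$.

The symbols $\hat N,\hat\partial$ refer to Fréchet normals and subgradients, $N,\partial$ to those of Mordukhovich, and $\partial^c$ to those of Clarke; see [3, 19]. For locally Lipschitz $g$, the coderivative is $D^*g(x)(\eta)=\partial\langle\eta,g\rangle(x)$. For $M$ with closed graph, Mordukhovich's criterion [19, Theorem 9.40] gives the modulus of the Aubin property:

$$\operatorname{lip}M(y,x)=\sup\{\|\eta\|\mid(\eta,e)\in N_{\operatorname{Gph}M}(y,x),\ \|e\|\le1\}.\tag{4}$$

The property holds exactly when this number is finite.

The directional normal cone $N_S(\bar z;w)$ consists of all limits of vectors $\nu_k\in N_S(\bar z+t_kw_k)$, where $\bar z+t_kw_k\in S$, $t_k\downarrow0$ and $w_k\to w$. It is unchanged by positive scaling of $w$, and its graph in $(w,\nu)$ is closed.

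A function $f$, Lipschitz near $\bar z$, is *regular* at $\bar z$ if $f'(\bar z;\cdot)$ exists and is the support function of $\partial^cf(\bar z)$. It is *semismooth* at $\bar z$ if $\langle q_k,w\rangle$ converges whenever $q_k\in\partial^cf(\bar z+t_kw_k)$, $t_k\downarrow0$ and $w_k\to w$. The limit is then $f'(\bar z;w)$, and compositions of semismooth functions are semismooth [16, Lemma 2 and Theorem 5].

A closed set $S$ is regular at $\bar z$ if $N_S(\bar z)=\hat N_S(\bar z)$. Semismoothness of $S$ in the sense of [13] amounts to $\langle\nu,z-\bar z\rangle=o(\|z-\bar z\|)$, uniformly for $z\in S$ and $\nu\in N_S(z)\cap\mathbb B$.

DEFINITION 2.1. The class $\mathcal D(\bar z)$ consists of the differences $f_1-f_2$ of functions that are Lipschitz near $\bar z$ and regular and semismooth at $\bar z$. A mapping belongs to it if its components do.

A *residual* of a closed set $S$ on an open set $U$ is a function $f$ with

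$$f=0\ \text{ on }S\cap U,\qquad f\ge d_S\ \text{ on }U.$$

We call $S$ a *$\mathcal D$-set at $\bar z\in S$* if it has a residual of class $\mathcal D(\bar z)$ near $\bar z$. We call it a *$\mathcal{DC}$-set* if it has a d.c. residual near each of its points.

The class $\mathcal D(\bar z)$ contains all $C^1$ functions and all d.c. functions. Thus a $\mathcal{DC}$-set is a $\mathcal D$-set at each of its points. Closed convex sets are $\mathcal{DC}$-sets, with residual $d_S$. So is every set $\{f\le0\}$ with $f$ d.c. and admitting local error bounds, since a multiple of $\max\{f,0\}$ is a residual. This includes the WDC sets of [8], and in particular the sets of positive reach.

PROPOSITION 2.2.

1. *If $F\in\mathcal D(\bar z)$ and $\varphi\in\mathcal D(F(\bar z))$, then $\varphi\circ F\in\mathcal D(\bar z)$.*
2. *Finite unions and products of $\mathcal D$-sets are $\mathcal D$-sets at the corresponding points. If $\Psi\in\mathcal D(\bar z)$ is a homeomorphism of $\mathbb R^n$ with locally Lipschitz inverse, and $S$ is a $\mathcal D$-set at $\Psi(\bar z)$, then $\Psi^{-1}(S)$ is a $\mathcal D$-set at $\bar z$.*
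3. *A closed set that is regular and semismooth at $\bar z$ is a $\mathcal D$-set at $\bar z$.*

*Assertions 1 and 2 also hold for d.c. mappings and $\mathcal{DC}$-sets.*

*Proof.* The d.c. version of 1 is Hartman's theorem [10]. For the present version, we may assume that $\varphi$ is regular and semismooth, with local Lipschitz constant $\ell$. Write $F_i=\alpha_i-\beta_i$ as in Definition 2.1, and put

$$\theta(s,t):=\varphi(s-t)+\ell\sum_i(s_i+t_i).$$

At $(\alpha(\bar z),\beta(\bar z))$ this function is regular, and its Clarke subgradients have nonnegative components. Hence $\theta\circ(\alpha,\beta)$ is regular at $\bar z$ [3, Theorem 2.3.9]. It is also semismooth, and $\varphi\circ F=\theta\circ(\alpha,\beta)-\ell\sum_i(\alpha_i+\beta_i)$.

For a union, take the minimum of the residuals of those sets that contain the point. For a product, take the sum. For $\Psi^{-1}(S)$, take $\ell\, f\circ\Psi$, where $f$ is a residual of $S$ and $\ell$ is a local Lipschitz constant of $\Psi^{-1}$. This proves 2.

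For 3, let $\bar z=0$. By [19, Example 8.53], $d_S$ is regular at $0$. By the same reference, each $q\in\partial d_S(z)$ belongs to $N_S(z')\cap\mathbb B$ for a point $z'\in S$ nearest to $z$, with $\langle q,z-z'\rangle=d_S(z)$. Since $\|z'\|\le2\|z\|$, semismoothness of $S$ gives

$$\langle q,z\rangle=d_S(z)+o(\|z\|).$$

This uniform estimate extends to the convex hull $\partial^cd_S(z)$. Taking $z=t_kw_k$ and dividing by $t_k$ shows that $d_S$ is semismooth at $0$. ∎

For (1), we have $\operatorname{Gph}M=\Psi^{-1}(\Lambda\times\Omega)$ with $\Psi(y,x)=(g(x)+y,x)$. This gives the following.

COROLLARY 2.3. *The graph of* (1) *is a $\mathcal D$-set at $(0,\bar x)$ if $g\in\mathcal D(\bar x)$ and $\Omega,\Lambda$ are $\mathcal D$-sets at $\bar x$ and $g(\bar x)$, respectively. It is a $\mathcal{DC}$-set if $g$ is d.c. and $\Omega,\Lambda$ are $\mathcal{DC}$-sets.*

LEMMA 2.4. *Let $f=f_1-f_2$ be a residual of $S$ on $U$, with $f_1,f_2$ Lipschitz. Then*

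$$N_S(z)\cap\mathbb B\subseteq\partial^cf_1(z)-\partial^cf_2(z)\qquad(z\in S\cap U).\tag{5}$$

*Suppose also that $f_1,f_2$ are regular and semismooth at $\bar z\in S\cap U$, and put $\sigma_i:=f_i'(\bar z;\cdot)$. Then every $\nu\in N_S(\bar z;w)\cap\mathbb B$ satisfies*

$$\nu\in\partial\sigma_1(w)-\partial\sigma_2(w),\qquad\langle\nu,w\rangle=\sigma_1(w)-\sigma_2(w)=0.\tag{6}$$

*Proof.* We have $\hat N_S(z)\cap\mathbb B=\hat\partial d_S(z)\subseteq\hat\partial f(z)\subseteq\partial^cf_1(z)-\partial^cf_2(z)$. A sequence of normals converging to a point of $\mathbb B$ can be rescaled into $\mathbb B$ without changing its limit. Hence (5) follows by passing to limits.

For (6), write $\nu=\lim(a_k-b_k)$, where $a_k,b_k$ are Clarke subgradients of $f_1,f_2$ at $\bar z+t_kw_k\in S$. Along a subsequence, $a_k\to a\in\partial^cf_1(\bar z)$ and $b_k\to b\in\partial^cf_2(\bar z)$. Semismoothness gives $\langle a,w\rangle=\sigma_1(w)$, and regularity then gives $a\in\partial\sigma_1(w)$. The same applies to $b$. Finally, $f(\bar z+t_kw_k)=f(\bar z)=0$ implies $\sigma_1(w)=\sigma_2(w)$. ∎

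## 3. CALMNESS UNDER ALMOST ALL LINEAR PERTURBATIONS

In this section, $M:\mathbb R^m\rightrightarrows\mathbb R^p$ has closed graph $\Gamma$, the point $(0,\bar x)$ belongs to $\Gamma$, and $M_A$ is given by (3). Define

$$\Sigma:=\{A\mid(\eta,-A^T\eta)\in N_\Gamma((0,\bar x);(Au,u))\text{ for some unit vectors }u,\eta\}.\tag{7}$$

This set is closed, because the unit spheres are compact. The two main results are as follows.

THEOREM 3.1. *Let $\Gamma$ be a $\mathcal D$-set at $(0,\bar x)$. Then the following hold.*

1. *For every $A\notin\Sigma$, we have $\operatorname{clm}M_A(0,\bar x)\le1/d(A,\Sigma)$.*
2. *For every $R\ge1$ there is a constant $C$ such that*

$$\operatorname{vol}\{A\mid\|A\|\le R,\ d(A,\Sigma)<\varepsilon\}\le C\varepsilon\qquad(0<\varepsilon\le1).$$

*The constant depends only on $m$, $p$, $R$ and a local Lipschitz constant of the two terms of a residual. In particular, $\Sigma$ has locally finite $(mp-1)$-dimensional Hausdorff measure, and*

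$$\operatorname{vol}\{A\mid\|A\|\le R,\ \operatorname{clm}M_A(0,\bar x)>t\}\le C/t\qquad(t\ge1).\tag{8}$$

THEOREM 3.2. *Let $\Gamma$ be a $\mathcal{DC}$-set. Then the following hold.*

1. *For every compact $K\subseteq\mathbb R^p\setminus\{\bar x\}$ and $R\ge1$, there is a constant $C$ such that, for $t\ge1$,*

$$\operatorname{vol}\{A\mid\|A\|\le R,\ \operatorname{lip}M_A(0,x)>t\text{ for some }x\in K\cap M_A(0)\}\le C/t.$$

2. *For all $A$ outside a set of Hausdorff dimension at most $mp-\frac12$, the mapping $M_A$ is calm at $(0,\bar x)$ and has the Aubin property at $(0,x)$ for every $x\in M_A(0)\setminus\{\bar x\}$.*

The proofs rest on two lemmas. Without the last inequality in (9), the first lemma is essentially the Minkowski content bound of [8]. We prove it by carrying out the covering argument of [7] on approximate subdifferentials. In the proofs, $C$ may change from line to line.

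LEMMA 3.3. *Let $f_1,f_2:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz, let $f=f_1-f_2$, and let $R>0$. There is $C=C(n,L,R)$ such that, for $0<\varepsilon\le1$, the set*

$$\{(z,q)\mid\|z\|\le R,\ q\in\partial f_1(z)-\partial f_2(z)\}$$

*is the union of at most $C\varepsilon^{-n}$ subsets, called cells, with the following property. Any two elements $(z,q),(z',q')$ of one cell satisfy*

$$\|z-z'\|\le C\varepsilon,\qquad\|q-q'\|\le C\varepsilon,\qquad|f(z')-f(z)-\langle q,z'-z\rangle|\le C\varepsilon^2.\tag{9}$$

*Proof.* Put $h:=f_1+f_2+\frac12\|\cdot\|^2$ and $\delta:=\varepsilon^2$. Let $h^*$ be the conjugate of $h$, and for $\|z\|\le R$ define

$$D_z(s):=h(z)+h^*(s)-\langle s,z\rangle,\qquad S_z:=\{s\mid D_z(s)\le\delta\}.$$

The function $D_z$ is finite, convex and nonnegative, and it vanishes on $\partial h(z)$. The inequality $D_z(s)\le\gamma$ means that

$$h(w)\ge h(z)+\langle s,w-z\rangle-\gamma\qquad\text{for all }w.\tag{10}$$

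Taking $w=z+s/\|s\|$ shows that $S_z\subseteq(2L+R+2)\mathbb B$. Strong convexity of $h$ gives $\partial h(z)+\varepsilon\mathbb B\subseteq S_z$. By John's ellipsoid theorem, there are a point $c_z$ and an ellipsoid $E_z$ centered at $0$ such that

$$c_z+E_z\subseteq S_z\subseteq c_z+nE_z.$$

In particular, $S_z-S_z\subseteq2nE_z$ and $\varepsilon\mathbb B\subseteq nE_z$.

Choose a maximal family of points $z_i\in R\mathbb B$ for which the sets $c_{z_i}+\frac12E_{z_i}$ are disjoint. The preceding inclusions show that the family is finite and that

$$\sum_i\operatorname{vol}E_{z_i}\le C.\tag{11}$$

Fix $a_i\in\partial f_1(z_i)$ and $b_i\in\partial f_2(z_i)$, and put $s_i:=a_i+b_i+z_i\in\partial h(z_i)$.

Given $z\in R\mathbb B$, maximality provides an index $i$ and a point $s^*$ common to $c_z+\frac12E_z$ and $c_{z_i}+\frac12E_{z_i}$. The function $\ell:=\delta+D_{z_i}-D_z$ is affine and nonnegative on $S_z$, and $\ell(s^*)\le2\delta$. By nonnegativity, its linear part has absolute value at most $\ell(c_z)$ on $E_z$. Hence $\ell(c_z)\le2\ell(s^*)\le4\delta$, and so $\ell\le\mu\delta$ on $S_z$, where $\mu:=4(n+1)$. It follows that $D_{z_i}\le\mu\delta$ on $\partial h(z)$.

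Now let $q=a-b$ with $a\in\partial f_1(z)$ and $b\in\partial f_2(z)$. The numbers

$$\alpha:=f_1(z_i)-f_1(z)-\langle a,z_i-z\rangle,\qquad\beta:=f_2(z_i)-f_2(z)-\langle b,z_i-z\rangle$$

are nonnegative, and $\alpha+\beta+\frac12\|z_i-z\|^2=D_{z_i}(a+b+z)\le\mu\delta$. Therefore

$$\|z-z_i\|\le C\varepsilon,\qquad|r(z,q)|\le\mu\delta,\quad\text{where }r(z,q):=f(z_i)-f(z)-\langle q,z_i-z\rangle.\tag{12}$$

Moreover, $f_1(w)\ge f_1(z_i)+\langle a,w-z_i\rangle-\alpha$ for all $w$. By (10), this gives $D_{z_i}(s_i+a-a_i)\le\mu\delta$. Since $D_{z_i}(s_i)=0$, convexity yields $s_i+(a-a_i)/\mu\in S_{z_i}$. Likewise, $s_i+(b-b_i)/\mu\in S_{z_i}$. Subtracting, we obtain

$$q\in a_i-b_i+2n\mu E_{z_i}.$$

Because $\varepsilon\mathbb B\subseteq nE_{z_i}$, the set on the right can be covered by $C\varepsilon^{-n}\operatorname{vol}E_{z_i}$ balls of radius $\varepsilon$. Form one cell for each index $i$ and each of these balls. By (11), there are at most $C\varepsilon^{-n}$ cells. The first two inequalities in (9) are immediate. The third follows from (12) and the identity

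$$f(z')-f(z)-\langle q,z'-z\rangle=r(z,q)-r(z',q')+\langle q-q',z_i-z'\rangle.\qquad∎$$

Next, let $f_1,f_2$ be as in Lemma 3.3 on $\mathbb R^n=\mathbb R^m\times\mathbb R^p$. Fix $R\ge1$ and $0<\varepsilon\le1$. We call $(x,\eta,e)$ a *witness* for a matrix $A$ with $\|A\|\le R$ if $\|x\|,\|\eta\|\in[R^{-1},R]$, $\|e\|\le\varepsilon$, and the pair

$$z:=(Ax,x),\qquad q:=(\eta,e-A^T\eta)\tag{13}$$

satisfies $f(z)=0$ and $q\in\partial f_1(z)-\partial f_2(z)$.

LEMMA 3.4. *There is $C=C(m,p,L,R)$ such that the following hold for every set $X$ of matrices of norm at most $R$.*

1. *If each $A\in X$ has a family of witnesses $(x,t\eta,te)$, $t\in[\frac12,1]$, then $\operatorname{vol}X^{\varepsilon^2}\le C\varepsilon$.*
2. *If each $A\in X$ has a family of witnesses $(sx,t\eta,0)$, $s,t\in[\frac12,1]$, then $\operatorname{vol}X^{\varepsilon}\le C\varepsilon$.*

*Proof.* Apply Lemma 3.3 with radius $2R^2$. For a cell $Q$, let $P_Q$ be the set of matrices having a witness whose pair (13) lies in $Q$. Fix $A_0\in P_Q$ with such a witness $(x_0,\eta_0,e_0)$ and pair $(z_0,q_0)$. Take any $A\in P_Q$ with such a witness $(x,\eta,e)$, and put $B:=A-A_0$.

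By (9), the vectors $x-x_0$, $Ax-A_0x_0$, $\eta-\eta_0$ and $A^T\eta-A_0^T\eta_0$ have norm at most $C\varepsilon$. Hence

$$\|Bx_0\|\le C\varepsilon,\qquad\|B^T\eta_0\|\le C\varepsilon.$$

Since $f(z)=f(z_0)=0$, we also have $|\langle q_0,z-z_0\rangle|\le C\varepsilon^2$. Direct computation gives

$$\langle q_0,z-z_0\rangle=\langle\eta_0,Bx_0\rangle+\langle B^T\eta_0+e_0,x-x_0\rangle,$$

so $|\langle\eta_0,Bx_0\rangle|\le C\varepsilon^2$.

Use orthonormal bases starting with $\eta_0/\|\eta_0\|$ and $x_0/\|x_0\|$. The corner entry of $B$ is then $O(\varepsilon^2)$. The other $n-2$ entries of its first row and column are $O(\varepsilon)$, and the remaining entries are bounded. Consequently,

$$\operatorname{vol}P_Q^\rho\le C\rho\,\varepsilon^{n-2}\qquad(\varepsilon^2\le\rho\le\varepsilon).$$

Consider assertion $j$, where $j\in\{1,2\}$. The witnesses given for $A\in X$ are indexed by $[\frac12,1]^j$. By (9), the parameters belonging to any one cell form a set of diameter at most $C\varepsilon$. Thus $A$ lies in at least $\varepsilon^{-j}/C$ of the sets $P_Q$, and every point of $X^\rho$ lies in at least that many of the sets $P_Q^\rho$. Integrating their characteristic functions gives

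$$\operatorname{vol}X^\rho\le C\varepsilon^{j}\cdot\varepsilon^{-n}\cdot\rho\,\varepsilon^{n-2}=C\rho\,\varepsilon^{j-2}.$$

Take $\rho=\varepsilon^2$ for $j=1$ and $\rho=\varepsilon$ for $j=2$. ∎

*Proof of Theorem* 3.1. Let $\bar x=0$. A linear change of variables gives

$$(\eta,e)\in N_{\operatorname{Gph}M_A}(y,x)\iff(\eta,e-A^T\eta)\in N_\Gamma(y+Ax,x).\tag{14}$$

Let $0<\kappa<\operatorname{clm}M_A(0,0)$. There are points $(y_k,x_k)\to0$ in $\operatorname{Gph}M_A$ with $d(x_k,M_A(0))>\kappa\|y_k\|$. Let $(\tilde y_k,\tilde x_k)$ minimize the coercive function $\kappa\|y\|+\|x-x_k\|$ over $\operatorname{Gph}M_A$. Then

$$\kappa\|\tilde y_k\|+\|\tilde x_k-x_k\|\le\kappa\|y_k\|<d(x_k,M_A(0))\le\|x_k\|.\tag{15}$$

Hence $\tilde y_k\ne0$, $\tilde x_k\ne0$ and $(\tilde y_k,\tilde x_k)\to0$. The optimality condition yields

$$(\eta_k,e_k)\in N_{\operatorname{Gph}M_A}(\tilde y_k,\tilde x_k),\qquad\eta_k=-\tilde y_k/\|\tilde y_k\|,\qquad\|e_k\|\le1/\kappa.\tag{16}$$

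Along a subsequence, $(\eta_k,e_k)\to(\eta,e)$, and the normalized vectors $(\tilde y_k,\tilde x_k)$ converge to a unit vector $(v,u)$. Note that $v=-\|v\|\eta$. By (14),

$$(\eta,e-A^T\eta)\in N_\Gamma(0;(v+Au,u)).$$

The orthogonality in (6) gives $\langle e,u\rangle=\|v\|$, so $u\ne0$. The matrix $B:=A-\eta e^T$ satisfies $Bu=v+Au$ and $-B^T\eta=e-A^T\eta$. Thus $B\in\Sigma$, and $d(A,\Sigma)\le\|e\|\le1/\kappa$. This proves 1.

For 2, let $X:=\{A\in\Sigma\mid\|A\|\le R+1\}$, and let $\sigma_1,\sigma_2$ be the convex Lipschitz functions of Lemma 2.4 for $S=\Gamma$. Given $A\in X$, take $u,\eta$ from (7). Then $\|(\eta,-A^T\eta)\|\le R+2$. By (6), the triples

$$\bigl(su,\ t\eta/(R+2),\ 0\bigr),\qquad s,t\in[\tfrac12,1],$$

are witnesses for $A$ with respect to $\sigma_1,\sigma_2$ and the radius $2(R+2)$. Lemma 3.4 gives $\operatorname{vol}X^\varepsilon\le C\varepsilon$, which proves 2.

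This estimate implies that $X$ can be covered by $C\varepsilon^{1-mp}$ balls of radius $\varepsilon$, which bounds its Hausdorff measure. Assertions 1 and 2 together give (8). ∎

*Proof of Theorem* 3.2. Let $\bar x=0$ and $\varepsilon:=1/t$, and denote the set in assertion 1 by $X_t$. Cover the compact set

$$\{(y,x)\in\Gamma\mid x\in K,\ \|y\|\le R\|x\|\}$$

by finitely many open balls, on each of which $\Gamma$ has a residual that is a difference of convex Lipschitz functions. These functions extend to convex Lipschitz functions on $\mathbb R^n$.

For $A\in X_t$, formulas (4) and (14) provide $x\in K$, a unit vector $\eta$, and $e$ with $\|e\|\le\varepsilon$, such that

$$(\eta,e-A^T\eta)\in N_\Gamma(Ax,x).$$

This normal has norm at most $R+2$, and $(Ax,x)$ lies in one of the balls. Divide $\eta$ and $e$ by $R+2$. By (5), we obtain a family of witnesses as in Lemma 3.4(1), for the residual of that ball and a radius depending only on $K$ and $R$. Summing over the balls gives $\operatorname{vol}X_t^{\varepsilon^2}\le C\varepsilon$, which proves 1.

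The set $X:=\bigcap_{t\ge1}X_t$ therefore satisfies $\operatorname{vol}X^\rho\le C\rho^{1/2}$ for $0<\rho\le1$. It can be covered by $C\rho^{1/2-mp}$ balls of radius $\rho$, so its dimension is at most $mp-\frac12$. Countably many such sets, obtained by varying $K$ and $R$, contain every $A$ for which the Aubin property fails at a solution $x\ne0$. Adding $\Sigma$ and using Theorem 3.1 proves 2. ∎

REMARK 3.5. The calmness in Theorem 3.1 need not come from the Aubin property or from $\bar x$ being an isolated solution. Let $Z\subseteq\mathbb R^3$ be a solid circular cone, and take

$$\Omega=(Z\times\{0\})\cup(\{0\}\times\mathbb R),\qquad g=0,\qquad\Lambda=\{0\}\subseteq\mathbb R^2.$$

Since $N_\Omega(0)\supseteq\mathbb R^3\times\{0\}$, any $\eta\ne0$ orthogonal to the last column of $A$ shows that the Aubin property fails at the origin, for every $A$. For an open set of matrices, $M_A(0)$ also contains a ray of $Z\times\{0\}$.

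The next example shows that the rate in (8) and the dimension in Theorem 3.2 are sharp for all $m$ and $p$.

EXAMPLE 3.6. Let $T\subseteq[0,1]$ be the symmetric Cantor set whose $k$th generation consists of $2^k$ intervals of length $\ell_k=4^{-k}(k+1)^{-4}$. Its Hausdorff dimension is $\frac12$. Since $\sum_k2^k\sqrt{\ell_k}<\infty$, the function

$$\tau(s):=1+\int_0^sd_T(r)^{-1/2}\,dr$$

is an increasing homeomorphism of $\mathbb R$. Its inverse $\psi$ is $C^1$, with $\psi'=(d_T\circ\psi)^{1/2}$. On each interval where $\psi'>0$, we have $|\psi''|=\frac12$ almost everywhere. Hence $\psi'$ is Lipschitz. In (1), take the d.c. data

$$g(x)=(-x_1\psi(x_1),0,\dots,0),\qquad\Omega=\mathbb R\times\{0\}^{p-1},\qquad\Lambda=\{0\}\times\mathbb R^{m-1},\qquad\bar x=0.$$

The perturbed system reduces to $x_1(a_{11}-\psi(x_1))+y_1=0$. Its modulus at the origin is $1/|a_{11}-\psi(0)|$, so the order $1/t$ in (8) is attained for large $R$.

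If $a_{11}\in T$, then $x_1=\tau(a_{11})\ge1$ is an isolated solution at which the derivative vanishes. Calmness fails there. These matrices form a set of dimension $mp-\frac12$.

Neither of the two requirements on $f_1,f_2$ in Definition 2.1 can be omitted.

EXAMPLE 3.7. For $k\ge1$, put $I_k=[2^{-k},2^{-k}+4^{-k}]$ and $\lambda_k=8^k$. Let $\chi_k:\mathbb R\to[0,1]$ be smooth, supported in $I_k$ and equal to $1$ on its middle third, with $|\chi_k'|\le4^{k+1}$. In polar coordinates on $\mathbb R^2$, with $\theta\in[-\pi,\pi]$, define

$$g(x):=\sum_k\chi_k(r)\,\frac r{\lambda_k}\sin\bigl(\lambda_k(|\theta|+r)\bigr).$$

Then $g(x)=o(r)$ and $|r^{-1}\partial_\theta g|\le1$, while $\partial_rg\to0$ uniformly as $r\to0$. Thus $g$ is Lipschitz, and $\langle q,x\rangle=o(\|x\|)$ for $q\in\partial^cg(x)$. So $g$ is semismooth at $0$.

Let $g_2(x)$ be the measure of $[0,\|x\|]\setminus\bigcup_kI_k$, and put $g_1:=g_2+g$. Both functions equal $\|x\|+o(\|x\|)$ and have gradients of norm at most $1+o(1)$ almost everywhere. Hence both are regular at $0$, and $g=g_1-g_2$.

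Let $H$ be the open half-disc of vectors $a=\alpha(\sin\theta_0,-\cos\theta_0)$ with $0<\alpha<1$ and $0<\theta_0<\pi$. Put $g_a:=g+\langle a,\cdot\rangle$. We claim that $y\mapsto\{x\mid g_a(x)+y\le0\}$ is not calm at the origin for any $a\in H$.

For $r$ in the middle third of $I_k$ and $0<\theta<\pi$,

$$g_a=r\bigl[\lambda_k^{-1}\sin(\lambda_k(\theta+r))-\alpha\sin(\theta-\theta_0)\bigr].$$

For large $k$, choose $\gamma_k\in(0,\pi/2)$ with $\alpha^2(\cos^2\gamma_k+\lambda_k^2\sin^2\gamma_k)=1$. Then $\gamma_k\to0$. Put $\theta_k=\theta_0+\gamma_k$. Since $\lambda_k4^{-k}\to\infty$, we can choose $r_k$ interior to the middle third so that

$$\cos(\lambda_k(\theta_k+r_k))=\alpha\cos\gamma_k,\qquad\sin(\lambda_k(\theta_k+r_k))=\alpha\lambda_k\sin\gamma_k.$$

At the corresponding points $x_k\to0$, the function $g_a$ is smooth, with

$$g_a(x_k)=0,\qquad0<\|\nabla g_a(x_k)\|=r_k\alpha\cos\gamma_k\to0.$$

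Moving from $x_k$ along the gradient shows that a calmness constant would be at least $1/\|\nabla g_a(x_k)\|$ for all large $k$. This proves the claim.

Thus calmness fails for an open set of perturbations of a semismooth inequality. The same is true of the system with regular components $(g_1,g_2)$ and $\Lambda=\{w\mid w_1\le w_2\}$.

Finally, $\nabla g(x_k)\to-a$, so $-H\subseteq\partial g(0)$. Hence $0\notin\operatorname{bd}\partial g_a(0)$ for $a\in H$. The boundary condition is therefore insufficient for general semismooth functions.

## 4. APPLICATION TO BOUNDARY CONDITIONS, OPTIMIZATION AND COMPLEMENTARITY PROBLEMS

We first identify $\Sigma$ for one inequality. For finite convex functions, formula (17) below is due to Cánovas, Hantoute, Parra and Toledo [2]. Related outer limits are studied for regular functions in [15] and for their finite minima in [6].

THEOREM 4.1. *Let $g\in\mathcal D(\bar x)$ be real-valued, let $\Omega\subseteq\mathbb R^p$ be a $\mathcal D$-set at $\bar x$, and put $\varphi:=g+\delta_\Omega$. Then*

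$$\operatorname{bd}\partial\varphi(\bar x)=\{\lim q_k\mid q_k\in\partial\varphi(x_k),\ x_k\in\Omega\setminus\{\bar x\},\ x_k\to\bar x\},\tag{17}$$

*and this set has locally finite $(p-1)$-dimensional Hausdorff measure.*

*If $g(\bar x)=0$ and $\Lambda=\mathbb R_-$ in* (1), *then $\Sigma=-\operatorname{bd}\partial\varphi(\bar x)$, with rows identified with vectors. In that case,*

$$\operatorname{clm}M(0,\bar x)\le1/d(0,\operatorname{bd}\partial\varphi(\bar x)).$$

*Proof.* Assume that $\bar x=0$ and $g(0)=0$, and denote the right side of (17) by $W$. This set is closed, and $\partial\varphi(0)=\hat\partial\varphi(0)\cup W$.

The graph $\Gamma=\{(y,x)\mid\varphi(x)\le-y\}$ is a $\mathcal D$-set at $0$ by Corollary 2.3. Its normals $(\eta,\xi)$ satisfy $\eta\ge0$. Those with $\eta>0$ occur only where $y=-\varphi(x)$, and they are the vectors $\eta(1,q)$ with $q\in\partial\varphi(x)$. Hence (7) gives $-\Sigma\subseteq W$.

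Conversely, let $q\in W$ arise from a sequence with $x_k/\|x_k\|\to u$. Then $(1,q)\in N_\Gamma(0;(-g'(0;u),u))$, and (6) gives

$$\langle q,u\rangle=g'(0;u)=\lim\varphi(x_k)/\|x_k\|.\tag{18}$$

Thus $-q\in\Sigma$. So $W=-\Sigma$, and Theorem 3.1 bounds the measure of $W$. In particular, $W$ is nowhere dense. It remains to prove (17).

Suppose that $q\in W$ is the center of an open ball contained in $\partial\varphi(0)$. The closed set $\hat\partial\varphi(0)$ contains a dense subset of this ball, and hence the whole ball. Then $q+\tau u\in\hat\partial\varphi(0)$ for some $\tau>0$, contrary to (18). Therefore $W\subseteq\operatorname{bd}\partial\varphi(0)$.

Now let $q\in\partial\varphi(0)\setminus W$, and put $\psi:=\varphi-\langle q,\cdot\rangle$. Since $q\in\hat\partial\varphi(0)$, the number $c:=\liminf_{x\to0}\psi(x)/\|x\|$ is nonnegative. If $c>0$, then $q$ is interior to $\hat\partial\varphi(0)$, as required.

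If $c=0$, take nonzero $x_k\to0$ with $\psi(x_k)=o(\|x_k\|)$, and fix $\tau>0$. Minimize $\psi+\tau\|\cdot-x_k\|$ on the ball of radius $\|x_k\|/2$ about $x_k$. On the bounding sphere, this function is at least $\tau\|x_k\|/2-o(\|x_k\|)$. For large $k$, a minimizer $\tilde x_k$ is therefore interior. It is nonzero, and $d(q,\partial\varphi(\tilde x_k))\le\tau$. Thus $d(q,W)\le\tau$ for every $\tau>0$, a contradiction. ∎

Taking $g=0$ describes $\operatorname{bd}N_\Omega(\bar x)$, and taking $\Omega=\mathbb R^p$ describes $\operatorname{bd}\partial g(\bar x)$. This yields the boundary condition for nonregular data.

COROLLARY 4.2. *In* (1), *let $\bar x\in M(0)$, let $\Omega$ be a $\mathcal D$-set at $\bar x$, and let $\Lambda$ be any closed set. Then $M$ is calm at $(0,\bar x)$ under either of the following conditions.*

1. *The mapping $g$ is locally Lipschitz, and* (2) *holds.*
2. *We have $g\in\mathcal D(\bar x)$, and*

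$$\operatorname{bd}D^*g(\bar x)(\eta)\cap(-\operatorname{bd}N_\Omega(\bar x))=\emptyset\qquad\text{for all }\eta\in N_\Lambda(g(\bar x))\setminus\{0\}.$$

*Proof.* Suppose that $M$ is not calm. The construction (15)–(16) uses only closedness of the graph. Carry it out with $A=0$, taking $\kappa=k$ at step $k$. It gives points $(\tilde y_k,\tilde x_k)\to(0,\bar x)$ with $\tilde x_k\ne\bar x$, and normals $(\eta_k,e_k)$ with $\|\eta_k\|=1$ and $e_k\to0$.

The chain rule [19, Corollary 10.50], applied to $\operatorname{Gph}M=\Psi^{-1}(\Lambda\times\Omega)$, yields

$$\eta_k\in N_\Lambda(g(\tilde x_k)+\tilde y_k),\qquad e_k=q_k+\nu_k,\qquad q_k\in\partial\langle\eta_k,g\rangle(\tilde x_k),\qquad\nu_k\in N_\Omega(\tilde x_k).$$

Along a subsequence, $\eta_k\to\eta\in N_\Lambda(g(\bar x))\setminus\{0\}$ and $q_k\to q\in D^*g(\bar x)(\eta)$. Since $\nu_k\to-q$, formula (17) gives $-q\in\operatorname{bd}N_\Omega(\bar x)$. This contradicts condition 1.

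The sum rule gives $d(q_k,\partial\langle\eta,g\rangle(\tilde x_k))=O(\|\eta_k-\eta\|)$. If $g\in\mathcal D(\bar x)$, then (17) applied to $\langle\eta,g\rangle$ shows that $q\in\operatorname{bd}D^*g(\bar x)(\eta)$. This contradicts condition 2. ∎

By Proposition 2.2, the corollary contains the case of [13, Theorem 3.1] in which $\Omega$ is semismooth. It does not subsume the other case of that theorem, or [13, Theorem 4.2]. The directional condition of [9] remains the finer test, while these conditions need only the ordinary normal cones and coderivative.

REMARK 4.3. Theorem 4.1 contains the theorem of [7] that the directions of segments in the boundary of a convex body form a null set. This explains why the method of [7] enters.

Indeed, let $\sigma$ be the support function of the body. Choose a sequence $(u_k,a_k,b_k)$ that clusters at every triple $(u,a,b)$ with $\|u\|=1$ and $a,b\in\partial\sigma(u)$, and consists of such triples. Put $x_k=4^{-k}u_k$, $h=\sigma+\|\cdot\|^2$, and

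$$f_1:=\max\Bigl\{h,\ \sup_k\bigl[h(x_k)+\langle a_k+2x_k,\cdot-x_k\rangle+16^{-k-1}\bigr]\Bigr\}.$$

Define $f_2$ in the same way using $b_k$. The $k$th affine function exceeds $h$ only within distance $4^{-k-1}$ of $x_k$, and these balls are disjoint. Hence $f_1-f_2$ is affine near $x_k$, with gradient $a_k-b_k$. By (17), the null set $\operatorname{bd}\partial(f_1-f_2)(0)$ contains $a-b$ for every segment $[a,b]$ in the boundary of the body. These vectors form a star-shaped set, so their directions have measure zero on the sphere.

We turn to optimization. The exceptional set in the next result does not depend on the objective.

COROLLARY 4.4. *In* (1), *let $g$ be d.c., let $\Omega,\Lambda$ be $\mathcal{DC}$-sets, and let $\bar x\in M(0)$. Put $g_A:=g+A(\cdot-\bar x)$. For all $A$ outside a set of Hausdorff dimension at most $mp-\frac12$, the following hold.*

1. *For every compact $K\subseteq\Omega$, there is $\kappa$ such that $d(x,M_A(0))\le\kappa\,d(g_A(x),\Lambda)$ for all $x\in K$.*
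2. *If $\hat x$ is a local minimizer of a locally Lipschitz function $\vartheta$ on $M_A(0)$, then*

$$0\in\partial\vartheta(\hat x)+D^*g_A(\hat x)(\eta)+N_\Omega(\hat x)\qquad\text{for some }\eta\in N_\Lambda(g_A(\hat x)).$$

*Proof.* Take $A$ as in Theorem 3.2(2), so that $M_A$ is calm at every solution. If 1 fails, there are $x_k\in K$ with $d(x_k,M_A(0))>k\,d(g_A(x_k),\Lambda)$. The left side is bounded, so any cluster point of $(x_k)$ is a solution. This contradicts calmness at that solution.

By 1 and Clarke's penalization principle [3, Proposition 2.4.3], $\hat x$ locally minimizes $\vartheta+\kappa' d_\Lambda\circ g_A$ on $\Omega$ for some $\kappa'$. The sum and chain rules give 2. ∎

For complementarity problems, the perturbation can be confined to the defining function. Let $F:\mathbb R^k\times\mathbb R^m\to\mathbb R^m$ be d.c., let $P\subseteq\mathbb R^k$ be a $\mathcal{DC}$-set, and consider

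$$M(y)=\{(v,x)\in P\times\mathbb R^m\mid0\le x\perp F(v,x)+y\ge0\}.$$

The set $Z=\{(x,w)\mid0\le x\perp w\ge0\}$ is a finite union of convex cones. The graph of $M$ is the preimage of $P\times Z$ under $(y,v,x)\mapsto(v,x,F(v,x)+y)$, so it is a $\mathcal{DC}$-set by Proposition 2.2. Theorems 3.1 and 3.2 therefore apply. For almost every affine perturbation of $F$ vanishing at a given solution, the problem is calm at all its solutions. Strict complementarity is not required.

## 5. CONCLUSION

For multifunctions whose graphs are $\mathcal D$-sets, the set $\Sigma$ has the two features of the boundary of a convex subdifferential that matter for calmness. The distance to it controls the modulus, and its $\varepsilon$-neighborhood has locally volume $O(\varepsilon)$. For $\mathcal{DC}$-sets, almost every linear perturbation preserving one solution gives calmness at all solutions. Example 3.7 shows that these conclusions fail for general semismooth data and for general regular data. We have not tried to optimize the dependence of the constants on the dimensions.
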